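# Lower bounds for linear formulations of the conic quadratic covering knapsack set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pack inequalities of Atamtürk and Bhardwaj (2015) give a linear 0–1 formulation of the monotone conic quadratic covering knapsack set, with one inequality per maximal pack. We ask how much can be saved by using stronger inequalities in the same $n$ variables.

Scale the item means to be at most one, and suppose that the mean–variance pairs do not concentrate near a line. Then no valid inequality cuts off more than $\exp(O(n^{7/8}))$ maximal packs. Suppose also that the right-hand side is near half the total mean. Then the smallest formulation that tolerates a violation of $\delta\in[1,\sqrt n]$ has $2^{n-\Theta(n^{7/8}\delta^{1/4})}$ inequalities. If, in addition, the means are bounded away from zero, the bound on maximal packs is attained, whereas the extended and lifted inequalities of a maximal pack cut off only $\exp(O(\sqrt n))$.

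For random data under a mild density condition, and the same right-hand sides, every exact formulation has $2^{n-O(\log^2 n)}$ inequalities with high probability. On such instances the plain pack inequalities form a smallest formulation up to a quasi-polynomial factor.

## 1. Introduction

Let $N=\{1,\dots,n\}$, $u,c\in\mathbb R_+^N$ and $d\in\mathbb R$. Define
$$F(x):=u'x-\sqrt{c'x},\qquad x\in[0,1]^N,$$
and write $f(S):=F(\chi_S)$ for $S\subseteq N$. The *conic quadratic covering knapsack set* is
$$K:=\{x\in\{0,1\}^N:F(x)\ge d\}.$$
It models a probabilistic covering constraint with independent normal coefficients of mean $u_i$ and variance $\sigma_i^2$. Here $c_i=\omega^2\sigma_i^2$ for a safety factor $\omega$. We identify sets with their characteristic vectors and write $v(S)=\sum_{i\in S}v_i$.

Atamtürk and Bhardwaj [1] call a set $P$ with $f(P)<d$ a *pack*. When $f$ is non-decreasing, the inequalities $x(N\setminus P)\ge1$ of the maximal packs describe $K$ among the 0–1 points. Each of them cuts off just one maximal pack, and [1] strengthens them by extension and lifting.

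How much can any strengthening achieve? For $c=0$, one inequality cuts off all packs. One might expect something similar in general, since the square root has curvature of order only $n^{-3/2}$ at a typical point. We show that this curvature is enough to force nearly $2^n$ inequalities.

**Definition 1.** For $\delta\ge0$, a *$\delta$-formulation* is a system of linear inequalities in $x_1,\dots,x_n$ that are valid for $K$ and together cut off every $S$ with $f(S)<d-\delta$. Its least possible size is $t_\delta$.

Thus $t_0$ is the size of a smallest exact formulation. Our results assume $\sqrt{c_i}\le u_i\le1$. The conditions *spread* and *central* are stated precisely in Section 2.

1. For spread data, a valid inequality cuts off at most $\exp(O(n^{7/8}))$ maximal packs (Corollary 4). This is tight if $d$ is central and the means are bounded away from zero. In that case the extended and lifted inequalities of a maximal pack cut off at most $\exp(O(\sqrt n))$ (Proposition 8).
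2. For spread data, central $d$ and $1\le\delta\le\sqrt n$, we have $t_\delta=2^{n-\Theta(n^{7/8}\delta^{1/4})}$ (Corollary 7).
3. For random data satisfying the density condition (8) and central $d$, with high probability $t_0\ge2^{n-O(\log^2n)}$ (Proposition 11). This covers the distribution used in the experiments of [1].

*Relevant literature.* Valid inequalities for conic quadratic knapsack sets are developed in [1–3,10]. Jeroslow [8] and Hammer et al. [6] study the number of inequalities needed to define a 0–1 set. For monotone sets this is the threshold number, or the dimension of a simple game. Olsen et al. [13] use codes to construct monotone sets that need $\frac1n\binom n{\lfloor n/2\rfloor}$ inequalities; see also the theorem of Zuev and Trishin presented in [9]. These arguments, like the hiding sets of Kaibel and Weltge [11], exhibit infeasible points that cannot be cut off together. We use that principle too. Their examples are specially structured, whereas our bounds hold for generic data in one conic constraint. We know of no earlier bounds of this kind.

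Hijazi et al. [7] give a convex quadratic constraint for which outer approximation needs $2^n$ inequalities. That bound concerns inequalities valid for the continuous relaxation. Ours allow all inequalities valid for the 0–1 points, including every facet of $\operatorname{conv}(K)$. With additional variables, conic quadratic constraints have small polyhedral approximations (Ben-Tal and Nemirovski [4]), so the restriction to the original variables is essential.

*Outline.* Section 2 contains the deterministic bounds. Section 3 treats random instances and tolerances down to zero. Section 4 discusses the scope of the results.

## 2. Polyhedral analysis

Let $p_i:=(u_i,c_i)\in\mathbb R^2$ and fix a constant $A\ge1$. We use three assumptions.

(H.1) $\sqrt{c_i}\le u_i\le1$ for all $i\in N$, and $K\ne\emptyset$.

(H.2) The data are *spread*: for every unit vector $e\in\mathbb R^2$, every $s\in\mathbb R$ and every $r\ge0$, at most $A(nr+\sqrt n)$ items satisfy $|e'p_i-s|\le r$.

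(H.3) The right-hand side is *central*: $|d-u(N)/2|\le A\sqrt n$.

Assumption (H.1) is in force throughout. It consists of the monotonicity condition of [1], feasibility and a choice of scale. The other two are invoked where needed. Assumption (H.2) holds, for instance, for a $\sqrt n\times\sqrt n$ grid in a fixed rectangle. Implied constants depend only on $A$ and, in Section 3, on the distribution. We take $n$ large in terms of these.

We first record some consequences. By (H.1),
$$0\le f(S\cup i)-f(S)\le1. \tag{1}$$
Let $x,x+y\in[0,1]^N$ with $c'x>0$, and let $\lambda=1/(2\sqrt{c'x})$. Direct calculation gives
$$F(x+y)=F(x)+(u-\lambda c)'y+R,\qquad R=\frac{(c'y)^2}{2\sqrt{c'x}\,\big(\sqrt{c'x}+\sqrt{c'(x+y)}\big)^2}\ \ge\ \frac{(c'y)^2}{8n^{3/2}}. \tag{2}$$
Integrating (H.2) against $\beta e^{-\beta r}\,dr$ shows that, for $\|v\|\ge1$, $s\in\mathbb R$ and $\beta>0$,
$$\sum_{i\in N}\exp(-\beta|v'p_i-s|)\le A\,(n/\beta+\sqrt n). \tag{3}$$
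Finally, under (H.2) at most half of the items have $c_i\le1/(4A)$. Hence
$$c(N)\ge n/(8A). \tag{4}$$

### 2.1. Packs cut off by one inequality

An inequality that cuts off several packs also cuts off their average. We exploit the fact that this average often lies in $\operatorname{conv}(K)$.

**Example.** Let
$$K=\{x\in\{0,1\}^4:0.3x_1+0.3x_2+x_3+x_4-\sqrt{x_3+x_4}\ge0.5\}.$$
The maximal packs $\{1,3\}$ and $\{2,4\}$ have the same midpoint as the feasible sets $\{1,2\}$ and $\{3,4\}$. Thus no valid inequality cuts off both.

The first lemma uses the familiar observation that fixing the mean and the variance leaves at most two fractional variables (see [1, Section 3] and [5]).

**Lemma 1.** *If $x\in[0,1]^N$ and $F(x)\ge d+2$, then $x\in\operatorname{conv}(K)$.*

**Proof.** It suffices to treat a vertex $z$ of $\{z\in[0,1]^N:u'z=u'x,\ c'z=c'x\}$. Such a vertex has at most two fractional coordinates, and it is a convex combination of its 0–1 roundings. Since $F$ is convex and $F(z)\ge d+2$, some rounding has value at least $d+2$. By (1), all the roundings are feasible. □

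**Lemma 2.** *Let $\mathcal F$ be a non-empty family of subsets of $N$ with average $\bar x$, and let $q_i=\min\{\bar x_i,1-\bar x_i\}$. For all $a\in\mathbb R_+^N$ and $\beta>0$,*
$$\ln|\mathcal F|\le\beta\sum_{i\in N}q_ia_i+\sum_{i\in N}e^{-\beta a_i}.$$

**Proof.** Let $S_0=\{i:\bar x_i>1/2\}$. The average of $a(S\triangle S_0)$ over $\mathcal F$ is $q'a$. By Jensen's inequality,
$$|\mathcal F|e^{-\beta q'a}\le\sum_{S\subseteq N}e^{-\beta a(S\triangle S_0)}=\prod_{i\in N}(1+e^{-\beta a_i}).$$
Take logarithms and use $\ln(1+t)\le t$. □

**Proposition 3.** *Assume (H.2) and let $\Delta\ge1$. The number of sets $S$ with $f(S)\ge d-\Delta$ that violate a given valid inequality is at most*

(i) $\exp(O(n^{7/8}\Delta^{1/4}))$;

(ii) $\exp(O(L\sqrt{n\Delta}))$, *if the coefficients of the inequality take at most $L$ distinct values.*

**Proof.** Divide these sets into at most $\sqrt n+1$ classes according to $j=\lfloor\sqrt{c(S)}\rfloor$. It suffices to bound one class $\mathcal F$. Define $\bar x$ and $q$ as in Lemma 2. Then $\bar x$ violates the inequality. Also $u'\bar x\ge d-\Delta+j$ and $\sqrt{c'\bar x}<j+1$, so
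$$F(\bar x)\ge d-\Delta-1. \tag{5}$$

If $c'\bar x\le1$, apply Lemma 2 with $a=c$ and $\beta=\sqrt n$. By (3), $\ln|\mathcal F|=O(\sqrt n)$, which proves both parts. So assume $c'\bar x>1$, and put $\lambda=1/(2\sqrt{c'\bar x})\le1/2$ and $w=u-\lambda c$.

(i) Let $y$ be an optimal solution of
$$\zeta:=\max\{c'y:\ w'y=0,\ |y_i|\le q_i\ \ \forall i\in N\}.$$
The two points $\bar x\pm y$ lie in the cube, and at least one of them violates the inequality. Lemma 1, (2) and (5) therefore give
$$\zeta^2\le8n^{3/2}(\Delta+3).$$

By linear programming duality, there is $\mu\in\mathbb R$ with
$$\zeta=\sum_iq_i|c_i-\mu w_i|=\sum_iq_i|v'p_i|,\qquad v:=(-\mu,\,1+\mu\lambda).$$
The inner product of $v$ with $(\lambda,1)$ is $1$, so $\|\sqrt2\,v\|\ge1$. For $a_i=\sqrt2\,|v'p_i|$ we have
$$q'a\le\tau:=4n^{3/4}\sqrt{\Delta+3}.$$
Lemma 2 and (3), with $\beta=\sqrt{n/\tau}$, now yield
$$\ln|\mathcal F|\le(1+A)\sqrt{n\tau}+A\sqrt n=O(n^{7/8}\Delta^{1/4}).$$

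(ii) Partition $N$ into sets $N_1,\dots,N_L$ on which the coefficients are constant. Suppose $|y_i|\le q_i$ for all $i$ and $y(N_l)=0$ for all $l$. Then $\bar x+y$ also violates the inequality. Lemma 1, (2) and (5) imply $w'y\le\Delta+3$. By duality, there are $\mu_1,\dots,\mu_L$ with
$$\sum_{l=1}^L\sum_{i\in N_l}q_i|w_i-\mu_l|\le\Delta+3.$$
Apply Lemma 2 with $a_i=|w_i-\mu_l|$ for $i\in N_l$ and $\beta=\sqrt{n/\Delta}$. Using (3) with $v=(1,-\lambda)$ once for each $l$, we obtain $\ln|\mathcal F|=O(L\sqrt{n\Delta})$. □

By (1), every maximal pack satisfies $f(P)\ge d-1$. This gives the following.

**Corollary 4.** *Under (H.2), no valid inequality cuts off more than $\exp(O(n^{7/8}))$ maximal packs. Hence, if $K$ has $M$ maximal packs, then $M\exp(-O(n^{7/8}))\le t_0\le M$.*

### 2.2. Approximate formulations

We next determine the dependence of $t_\delta$ on $\delta$. Put $b:=n/(64A)$, and call a set $T$ *light* if $c(T)<b$. Suppose (4) holds and $|X|\le n/(16A)$. Then a uniformly random $T\subseteq N\setminus X$ has $\mathbb E\,c(T)\ge2b$. By Hoeffding's inequality,
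$$\Pr(T\text{ is light})\le\exp(-2b^2/n)=e^{-\Omega(n)}. \tag{6}$$

**Lemma 5.** *Assume (4). Let $E_0\subseteq E\subseteq N$ with $|E|\le\sqrt n$, and let $|h-u(N)/2|\le(A+1)\sqrt n$. Then $\Omega(2^{n-|E|}/n)$ sets $S$ satisfy*
$$S\cap E=E_0,\qquad h-1\le f(S)<h,\qquad c(S)\ge b.$$

**Proof.** Let $S=E_0\cup T$, where $T\subseteq N\setminus E$ is uniformly random. Then
$$f(S)-h=Y+O(\sqrt n),\qquad Y:=u(T)-u(N\setminus E)/2.$$
The variable $Y$ is a sum of bounded independent terms of mean zero. Its variance is at least $c(N\setminus E)/4=\Omega(n)$. By the Berry–Esseen theorem, the events $f(S)<h$ and $f(S)\ge h$ both have probability $\Omega(1)$.

In a cube, the number of edges between a set of vertices and its complement is at least the size of the smaller side. Thus $\Omega(2^{n-|E|})$ edges join the two events. By (1), the lower end of each such edge satisfies $h-1\le f(S)<h$. Each vertex lies on at most $n$ edges. By (6), discarding the light sets $T$ does not change the order of the count. □

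The formulation in the next proof selects items whose ratios $c_i/u_i$ nearly agree. Once the other variables are fixed, the constraint on these items is almost linear.

**Proposition 6.** *Assume (4). There is a constant $\varepsilon>0$ such that, for $0\le\delta\le\sqrt n$,*
$$\log_2t_\delta\le n+2-\varepsilon n^{7/8}\delta^{1/4}.$$

**Proof.** Let $k=\lfloor\varepsilon n^{7/8}\delta^{1/4}\rfloor\le\varepsilon n$. We show that $t_\delta\le2^{n-k+1}$, which is trivial for $k=0$.

The ratios $c_i/u_i$ lie in $[0,1]$, with $0/0:=0$. Sort them and form $\lfloor n/k\rfloor\ge n/(2k)$ groups of $k$ consecutive items. The ratios of some group $X$ lie in an interval $[\rho,\rho+2k/n]$ with $0\le\rho\le1$. Hence every $y\in[-1,1]^N$ supported on $X$ satisfies
$$|c'y-\rho\,u'y|\le2k^2/n. \tag{7}$$

For small $\varepsilon$, (6) shows that at most $2^{n-k}$ sets $S$ have $S\setminus X$ light. We cut off the packs among them by their pack inequalities.

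For each non-light $T\subseteq N\setminus X$, let $Q_T$ be the face of the cube that agrees with $T$ outside $X$. We use at most one inequality for this face. If $T$ is feasible, none is needed. If $T\cup X$ is a pack, its pack inequality suffices. Otherwise, choose $x^0\in Q_T$ with $F(x^0)=d$, set $w=u-c/(2\sqrt{c'x^0})$, and take
$$w'(x-x^0)+\|w\|_1\Big(\sum_{i\in T}(1-x_i)+x\big(N\setminus(X\cup T)\big)\Big)\ge-\delta.$$
All 0–1 points outside $Q_T$ satisfy this inequality. On $Q_T$ it reads $w'y\ge-\delta$, where $y=x-x^0$. By (2), $F(x)=d+w'y+R$ with $R\ge0$. So it cuts off every $x\in Q_T$ with $F(x)<d-\delta$.

It remains to check validity at a feasible $x\in Q_T$ with $w'y<0$. Since $c'x$ and $c'x^0$ are at least $b\ge1$,
$$-\tfrac12|c'y|\le\sqrt{c'x}-\sqrt{c'x^0}\le u'y<\frac{c'y}{2\sqrt{c'x^0}}\le\tfrac12|c'y|.$$
Together with (7), this gives $|c'y|\le4k^2/n$. The formula for $R$ in (2) then yields
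$$R\le\frac{(c'y)^2}{8b^{3/2}}\le\frac{2k^4}{n^2b^{3/2}}\le2(64A)^{3/2}\varepsilon^4\delta\le\delta$$
for small $\varepsilon$. Therefore $w'y\ge-R\ge-\delta$. □

**Corollary 7.** *Under (H.2) and (H.3), uniformly for $1\le\delta\le\sqrt n$,*
$$t_\delta=2^{\,n-\Theta(n^{7/8}\delta^{1/4})}.$$

**Proof.** Proposition 6 gives the upper bound. By Lemma 5 with $E=\emptyset$, there are $\Omega(2^n/n)$ sets with $d-\delta-1\le f(S)<d-\delta$. All of them must be cut off. Apply Proposition 3(i) with $\Delta=\delta+1$. □

For example, fix $0<\xi<1$. A system of valid inequalities that enforces the constraint only with the reduced safety factor $(1-\xi)\omega$ is a $\xi\sqrt n$-formulation. Under (H.2) and (H.3), it still needs $2^{(1-O(\xi^{1/4}))n}$ inequalities.

### 2.3. Extended and lifted pack inequalities

For a maximal pack $P$, the extended and the sequentially lifted inequalities of [1] have the form
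$$x(N\setminus P)-\sum_{i\in P}\alpha_i(1-x_i)\ge1,\qquad\alpha\in\mathbb Z_+^P.$$
We call every valid inequality of this form a *lifted maximal pack inequality*. We now compare this class with the best valid inequalities.

**Proposition 8.** *Assume (H.2), (H.3) and $u_i\ge1/A$ for all $i\in N$.*

(i) *Some valid inequality cuts off $\exp(\Omega(n^{7/8}))$ maximal packs.*

(ii) *A lifted maximal pack inequality cuts off at most $\exp(O(\sqrt n))$ maximal packs. For $1\le\delta\le\sqrt n$, a $\delta$-formulation made of such inequalities has size at least $2^{n-O(\sqrt{n\delta})}$.*

**Proof.** (i) Let $\delta=1/(4A)$ and $\pi=1/\lceil2/\delta\rceil$. Some interval of length $\delta/2$ contains the means of at least $\pi n$ items. Put $J=\lceil2A/\pi\rceil$. Among these items, let $E_0$ be the $J$ with the smallest means and $E_1$ the $J$ with the largest. At least $\pi n-2J$ means lie between the two groups. By (H.2), the groups are therefore at least $\pi/A$ apart.

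Lemma 5, with $E=E_0\cup E_1$ and $h=d-\delta$, provides $\Omega(2^n/n)$ starting sets $S$. While $f(S)<h-\delta$, replace an item of $E_0$ by an unused item of $E_1$. Each replacement changes $\sqrt{c(S)}$ by $o(1)$, so it raises $f$ by an amount in $[\pi/(2A),\delta]$. After at most $J$ replacements,
$$d-2\delta\le f(S)<d-\delta.$$
Distinct starting sets remain distinct, because nothing changes outside $E$.

Each resulting set has $c(S)\ge1$. Adding any item $i\notin S$ therefore raises $f$ by at least $u_i-c_i/2\ge u_i/2\ge2\delta$. So we have found $\Omega(2^n/n)$ maximal packs with $f(S)<d-\delta$. By Proposition 6, some $2^{n-\Omega(n^{7/8})}$ valid inequalities cut off all of them. One of these inequalities cuts off $\exp(\Omega(n^{7/8}))$.

(ii) Let $L=\lceil4A^2\rceil$. By (1) and (H.3), $|N\setminus P|\ge f(N)-d=\Omega(n)$. Choose $T\subseteq N\setminus P$ with $|T|=L$. For $i\in P$,
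$$f\big((P\setminus i)\cup T\big)\ge f(P\setminus i)+u(T)-\sqrt{c(T)}\ge d-2+L/A-\sqrt L\ge d.$$
Validity at this point gives $\alpha_i\le L-1$. Hence the coefficients take at most $L$ values. Proposition 3(ii) with $\Delta=1$ proves the first claim. The second follows from Proposition 3(ii) as in the proof of Corollary 7. □

## 3. Random instances

Exact formulations must also cut off packs that are extremely close to feasibility. In this section we use such packs to obtain a much stronger bound.

Let $p_1,\dots,p_n$ be independent samples from a fixed distribution on $\{(u,c):0\le\sqrt c\le u\le1\}$. Assume that, for constants $C>0$ and $\theta\in(0,1]$,
$$\Pr(p_i\in B)\le C\operatorname{area}(B)^\theta\qquad\text{for all Borel sets }B. \tag{8}$$
The case $\theta=1$ is that of a bounded density. *With high probability* means with probability tending to one as $n\to\infty$. By the law of large numbers, (4) holds with high probability if $A$ is large enough, which we assume.

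For $\theta=1$, (H.2) also holds with high probability for large $A$, so Section 2 applies. Indeed, within the unit square, every strip lies in one of $n^{O(1)}$ fixed strips that is wider by $O(1/n)$. By Chernoff's bound, the number of points in a fixed strip exceeds six times its mean plus $\sqrt n$ with probability at most $2^{-\sqrt n}$.

Throughout this section, set
$$\nu=\lceil6/\theta\rceil+3,\qquad\eta=n^{-\nu},\qquad\ell=\lceil(\nu+2)\log_2n\rceil.$$

### 3.1. Packs near the boundary

The following lemma is a nonlinear version of the known fact that random subset sums are dense (see Lueker [12]).

**Lemma 9.** *With high probability, for every $h$ with $|h-u(N)/2|\le(A+1)\sqrt n$, at least $2^n/n^{O(1)}$ sets $S$ satisfy $h-\eta\le f(S)<h$ and $c(S)\ge1$.*

**Proof.** Let $r=2\nu+1$. A *switch of scale $a$* is a vector $z\in\{0,\pm1\}^N$ with $r$ entries of each sign and
$$(u'z,c'z)\in[2a,3a]\times[0,a].$$
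We first find switches at many scales.

By (8), the distribution has a density. Choose a set $Q$ of positive probability on which the density is bounded. Let $\varphi$ be the $r$-fold convolution of the density restricted to $Q$. Since $\varphi\in L^2$, the function $\psi(t)=\int\varphi(t+y)\varphi(y)\,dy$ is continuous, and $\psi(0)>0$. So $\psi$ is bounded away from zero on $[0,3s]^2$ for some constant $s>0$.

Fix $a\in[\eta/6,s]$ and $2r$ disjoint groups of $m=\lfloor\sqrt n\rfloor$ items. Give half of the groups a positive sign and half a negative sign. Let $Z$ count the transversals whose points all lie in $Q$ and form a switch of scale $a$. Each transversal is counted with the same probability $q=\Omega(a^2)$, so $\mathbb EZ=m^{2r}q=\Omega(n)$.

Disjoint transversals are independent. Two distinct transversals are both counted with probability $O(qa^2)=O(q^2)$. To see this, expose last an item that belongs only to the second. There are $O(m^{4r-1})$ intersecting pairs. Chebyshev's inequality gives
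$$\Pr(Z=0)\le1/\mathbb EZ+O(1/m)=O(n^{-1/2}).$$

Use the scales $a_j=s2^{-j}$, $j=0,1,\dots$, ending with the first that satisfies $3a_j\le\eta$. Take fresh groups for every switch. With high probability we obtain $\lceil1/s\rceil+3$ switches at each scale, all with disjoint supports. Let $E$ be the union of the supports and $E_0$ the set of negative entries. Then $|E|=O(\log n)$, and Lemma 5 provides $2^n/n^{O(1)}$ starting sets $S$.

Adding a switch of scale $a$ to $\chi_S$ preserves $c(S)\ge1$ and raises $f(S)$ by an amount in $[a,3a]$. For $j=0,1,\dots$ in turn, apply unused switches of scale $a_j$ while $h-f(S)>3a_j$. The gap $h-f(S)$ stays positive. Scale $a_0$ needs at most $\lceil1/s\rceil$ switches, and each later scale needs at most three. The final gap is at most $\eta$. Distinct starting sets remain distinct, since they differ outside $E$. □

### 3.2. Exchanges

In view of (2), we seek exchanges of items that almost preserve $(u-\lambda c)'x$ and change $c'x$ appreciably. Call a triple $(m,g,\gamma)$ *admissible* in either of two cases:

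(a) $m=1$, $g=2\ell$ and $\gamma=n^{-3/\theta}$;

(b) $\theta=1$, $m$ is a positive integer, $g=\ell^2$ and $\gamma=mg/(16eCn)$.

**Lemma 10.** *With high probability the following holds for every admissible triple, every $\lambda\in[0,1]$ and every $X\subseteq N$ with $|X|=2mg$. There is $z\in\{0,\pm1\}^N$ supported on $X$ with*
$$|(u-\lambda c)'z|\le2n\eta\qquad\text{and}\qquad c'z\ge m\gamma.$$

**Proof.** First fix $\lambda\in[0,1]\cap\eta\mathbb Z$, and let $w=u-\lambda c\in[0,1]^N$. A *relation* is a vector $z\in\{0,\pm1\}^N$ with $|w'z|\le\eta$. Call a set $B$ of $g$ items *flat* if every relation supported on $B$ has $|c'z|\le\gamma$. We claim that, for fixed $B$,
$$\Pr(B\text{ is flat})\le2^g(2C\gamma^\theta)^{g-\ell}. \tag{9}$$

Call $i\in B$ *dependent* if some relation supported on $\{j\in B:j\le i\}$ has $z_i=1$. Let $z^i$ be the lexicographically first such relation. Distinct subsets of the non-dependent items have $w$-sums more than $\eta$ apart, since otherwise the last item in their symmetric difference would be dependent. These sums lie in $[0,n]$, and $n/\eta+1\le2^\ell$. So at least $g-\ell$ items are dependent.

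Let $\mathcal E_i$ be the event that $i$ is dependent and $|c'z^i|\le\gamma$. Condition on the points $p_j$ with $j<i$. Then $w_i$ alone determines whether $i$ is dependent, and it determines $z^i$. For each value of $w_i\in[0,1]$, the event $\mathcal E_i$ thus confines $c_i$ to an interval of length $2\gamma$. The map $(u_i,c_i)\mapsto(w_i,c_i)$ preserves area. By (8), $\mathcal E_i$ has conditional probability at most $2C\gamma^\theta$. If $B$ is flat, at least $g-\ell$ of these events occur. This proves (9).

Call a set of $mg$ items *bad* if, when it is cut into $m$ blocks of size $g$ in order of index, all blocks are flat. Disjoint blocks are independent. So the probability that a bad set exists for some $\lambda$ in the grid is at most
$$(n^\nu+1)\binom n{mg}2^{mg}(2C\gamma^\theta)^{m(g-\ell)}. \tag{10}$$
In case (a), this is at most $(n^\nu+1)(8C/n)^\ell=o(1)$. In case (b), we have $2C\gamma=mg/(8en)\ge1/n$, and hence $(2C\gamma)^{-m\ell}\le n^{m\ell}\le2^{mg}$. Using $\binom n{mg}\le(en/(mg))^{mg}$, we bound (10) by $(n^\nu+1)2^{-m\ell^2}$. The sum over all $m$ is $o(1)$.

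Suppose that no bad set exists, and cut $X$ into $2m$ blocks in order of index. At least $m$ of them are not flat. From each of $m$ such blocks choose a relation with $c'z>\gamma$, changing its sign if necessary. Their sum satisfies $|w'z|\le n\eta$ and $c'z\ge m\gamma$. For an arbitrary $\lambda\in[0,1]$, use the nearest grid value. This changes $(u-\lambda c)'z$ by at most $n\eta$. □

### 3.3. Exact formulations

**Proposition 11.** *Assume (8). With high probability the following hold for all $d$ satisfying (H.3).*

(i) $t_0\ge2^{n-O(\log^2n)}$. *In particular, the number of maximal packs is at most $n^{O(\log n)}\,t_0$.*

(ii) *If $\theta=1$, then for all $0\le\delta\le\sqrt n$, with $\varepsilon$ as in Proposition 6,*
$$\varepsilon n^{7/8}\delta^{1/4}-2\ \le\ n-\log_2t_\delta\ \le\ O\big(n^{7/8}\delta^{1/4}\log^2n+\log^3n\big).$$

**Proof.** Assume (4) and the conclusions of Lemmas 9 and 10. Apply Lemma 9 with $h=d-\delta$ and group the resulting sets by the value of $c(S)$. We obtain $a\ge1$ and a family $\mathcal G$ of $2^n/n^{O(1)}$ sets with
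$$d-\delta-\eta\le f(S)<d-\delta,\qquad a\le c(S)\le a+\eta.$$
Let $(m,g,\gamma)$ be an admissible triple with
$$(m\gamma)^2\ge8n^{3/2}(\delta+4n\eta). \tag{11}$$
Consider a valid inequality, and let $\mathcal F\subseteq\mathcal G$ be the family that it cuts off. We claim that $\mathcal F$ shatters no set of size $2mg$. Here $X$ is *shattered* if every subset of $X$ equals $S\cap X$ for some $S\in\mathcal F$.

Suppose that such a set $X$ is shattered. Take $z$ from Lemma 10 for $\lambda=1/(2\sqrt a)$. By shattering, there are $S,T\in\mathcal F$ for which $\chi_S+z$ and $\chi_T-z$ are 0–1 vectors. The slopes $1/(2\sqrt{c(S)})$ and $1/(2\sqrt{c(T)})$ are within $\eta$ of $\lambda$. So the linear term in (2) has absolute value at most $3n\eta$ at both points. By (2) and (11),
$$\min\{F(\chi_S+z),F(\chi_T-z)\}\ge d-\delta-\eta-3n\eta+\frac{(m\gamma)^2}{8n^{3/2}}\ge d.$$
These two feasible points have the same midpoint as $\chi_S$ and $\chi_T$, which both violate the inequality. This contradiction proves the claim.

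The Sauer–Shelah lemma [14,15] states that a family that shatters no $k$-set has at most $\sum_{j<k}\binom nj$ members. Hence $|\mathcal F|\le(n+1)^{2mg}$. Every member of $\mathcal G$ must be cut off, so
$$n-\log_2t_\delta=O(mg\log n). \tag{12}$$

For (i), use triple (a) and $\delta=0$. Condition (11) becomes $n^{-6/\theta}\ge32n^{5/2-\nu}$, which holds by the choice of $\nu$. Since $mg=2\ell$, (12) gives the bound.

For (ii), the left inequality is Proposition 6. For the right one, use triple (b) with
$$m=1+\big\lfloor8\sqrt{eC}\,n^{7/8}\delta^{1/4}/\ell\big\rfloor.$$
Then
$$m\gamma=\frac{(m\ell)^2}{16eCn}\ge\max\{4n^{3/4}\sqrt\delta,\ 1/n\}.$$
As $\eta=n^{-9}$, condition (11) follows. Substituting $mg=m\ell^2$ into (12) completes the proof. □

**Example.** Consider a row with $n$ non-zero entries generated as in [1, Section 4]. After scaling, $u_i$ is uniform on $[0,1]$ and $\sqrt{c_i}$ is uniform on $[0,\omega u_i/5]$, where $\omega\in\{1,3,5\}$. The density of $p_i$ is $5/(2\omega u\sqrt c)$ on $0<c<(\omega u/5)^2$. The integral of its $4/3$ power is a constant times $\int_0^1u^{-2/3}\,du$, which is finite. Hölder's inequality gives (8) with $\theta=1/4$. The right-hand side $d=\frac12\max_if(N\setminus i)$ satisfies (H.3). So with high probability, every exact linear formulation of this row has $2^{n-O(\log^2n)}$ inequalities. The density is unbounded, and we do not claim the exponent $7/8$ for it.

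## 4. Concluding remarks

The bounds apply to any fixed system of valid inequalities. If the system has fewer than $t_\delta$ rows, it admits a set $S$ with $f(S)<d-\delta$. For the objective $x(N\setminus S)$, its 0–1 minimum is zero, while by (1) the minimum over $K$ exceeds $\delta$. The bounds do not limit the usefulness of cuts generated for one given objective, which is how they are used in [1].

For exact formulations of random instances a quasi-polynomial gap remains. Our lower bound is $2^{n-O(\log^2n)}$, while the maximal pack inequalities give $O(2^n/\sqrt n)$ by Sperner's theorem. We do not know whether the true order is $2^n/n^{\Theta(1)}$.
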